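# Varying Coefficients With Zero Regions and a Mismeasured Periodic Index: Minimax Rates Under Soft-Thresholding

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** Soft-thresholding a smooth function produces a varying coefficient with zero regions and with kinks at their endpoints. We ask how much of the latent smoothness remains usable when the index is measured with error. We assume a fixed number of covariates, a bounded nondegenerate design, Gaussian noise, a periodic index with known Berkson error law, and a known Hölder ball of smoothness $m>1/2$. If the error is ordinary smooth of order $b>1/2$, the minimax integrated squared error has order
$$n^{-2m/(2m+2b+1)}+n^{-5/\{5+2\min(b,5/2)\}},$$
except on two half-lines of $(m,b)$, where our bounds differ by logarithmic factors. The first term is the usual deconvolution rate. The second comes from short stretches of nonzero effect, and it creates a plateau on which the rate is $n^{-1/2}$ regardless of $m$ and $b$. Under supersmooth error, zero regions do not change the rate.

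**KEY WORDS:** Berkson error; Deconvolution; Minimax rate; Varying coefficient with zero regions.

## 1 Introduction

Effect modifiers such as body mass index are often predicted from self-reports rather than measured. The true value then scatters around the recorded one, which is known as Berkson error (Carroll et al., 2006). This matters when a risk factor is thought to have no effect over part of the range of the modifier, because the error blurs nonzero effects into that part.

To describe such zero regions in a study of opioid use, Yang et al. (2023) modeled each varying coefficient as the soft-thresholded version of a latent function of smoothness $m$. The coefficient typically has kinks at the endpoints of its zero regions, called turning points. Even so, their Theorem 1 gives the squared error rate $n^{-2m/(2m+1)}$ of a smooth coefficient, for a fixed number of covariates and suitably many knots. We ask whether the kinks remain free of cost in the model
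$$Y=\sum_{j=1}^pX_j\beta_j(W)+\epsilon,\qquad W=V+U,\tag{1}$$
where the index $W$ is unobserved and only $(Y,\mathbf X,V)$ is recorded.

Smooth regression with a mismeasured argument was studied by Fan and Truong (1993) and Delaigle et al. (2006). Li and Greene (2008) and Dong et al. (2022) considered varying coefficients. If the characteristic function of $U$ decays with power $b$, the usual rate is
$$\Delta_n=n^{-2m/(2m+2b+1)},$$
which we call the *smooth rate*. It requires the coefficient itself to be smooth.

Wavelet methods accommodate kinks through Besov balls (Donoho, 1995; Johnstone and Paul, 2013). Goldenshluger et al. (2006) located a single jump from indirect data. Boysen and Munk (2008) and Frick et al. (2014) treated finitely many parametric pieces. Ray and Schmidt-Hieber (2016) studied a strictly monotone link applied after the blurring, whereas our link has a flat part and is applied before it.

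The closest upper bounds that we know come from regularization theory. Under a projected or subgradient source condition, the squared error is at most of the order of the deterministic noise level (Neubauer, 1988; Burger and Osher, 2004). A soft-thresholded representation with a sufficiently smooth latent function is such a condition, and our Theorem 2 adapts that argument to random noise. These results do not determine the best rate for a given latent smoothness.

We make three contributions, for a periodic index and a known error law, under the conditions of Section 2.1. First, for $b>1/2$, we construct an estimator that attains the smooth rate unless the coefficient has short stretches of nonzero effect. Second, we determine the minimax rate up to constants for $b>1/2$, apart from logarithmic gaps on two half-lines, and also for supersmooth errors. Finally, when $m>3/2+3/(4b)$, we show that this rate is polynomially faster than that of any linear estimator. It is then also faster than any guarantee obtainable by enclosing the model in a convex class, such as a Besov ball.

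## 2 Method

### 2.1 Varying coefficient models with a mismeasured index

Let $\mathbb D=\mathbb R/\mathbb Z$, and regard functions on $\mathbb D$ as periodic functions on $\mathbb R$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mathbb D)$. We observe $n$ independent copies of $(Y,\mathbf X,V)$ from (1), with $p$ fixed. Put
$$Kf(v)=\mathrm Ef(v+U),\qquad g_k=\mathrm E\exp(2\pi\mathrm ikU).$$
The law of $U$ is known, and that of $(\mathbf X,V)$ need not be. For a constant $B\ge1$, we assume (C1) and one of (C2) and (C3).

**(C1)** $U$, $\epsilon$ and $(\mathbf X,V)$ are independent, and $\epsilon\sim N(0,\sigma^2)$ with $\sigma>0$. Moreover, $|\mathbf X|\le B$, the density of $V$ lies in $[1/B,B]$, and the eigenvalues of $\mathrm E(\mathbf X\mathbf X^\top\mid V)$ are at least $1/B$.

**(C2)** For some $b>1/2$ and all $k\in\mathbb Z$, $B^{-1}(1+|k|)^{-b}\le|g_k|\le B(1+|k|)^{-b}$.

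**(C3)** For some $\gamma>0$ and all $k\in\mathbb Z$, $B^{-1}\exp(-B|k|^\gamma)\le|g_k|\le B\exp(-|k|^\gamma/B)$.

Wrapped Laplace errors satisfy (C2) with $b=2$, and wrapped normal errors satisfy (C3) with $\gamma=2$. If $V$ is uniform and independent of $\mathbf X$, then $W$ is independent of $U$, so (1) is also a classical measurement error model.

**DEFINITION 1:** Fix $m>1/2$ and $0<\alpha<L$, and let $d=\lceil m\rceil-1$. The ball $\mathbb F$ consists of the periodic functions $\theta$ with $\|\theta^{(k)}\|_\infty\le L$ for $0\le k\le d$ and $|\theta^{(d)}(x)-\theta^{(d)}(y)|\le L|x-y|^{m-d}$. The soft-thresholded class is
$$\mathbb S=\{\zeta(\theta):\theta\in\mathbb F\},\qquad \zeta(x)=\operatorname{sign}(x)(|x|-\alpha)_+ .$$

This is a bounded, periodic version of the class of Yang et al. (2023). We assume $\boldsymbol\beta=(\beta_1,\dots,\beta_p)\in\mathbb S^p$. Coefficients are estimated one at a time, so we fix $j$ and write $\beta=\beta_j=\zeta(\theta)$.

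**DEFINITION 2:** An *island* of $\beta$ is a connected component $A$ of $\{\beta\ne0\}$. It has length $|A|$ and height $a_A=\max_A|\beta|$. Under (C2), its *effective length* is
$$\lambda_A=\max\{|A|,\ (na_A^2)^{-1/(2b+1)}\}.$$

The positive constants $c$ and $C$ may change from line to line. They depend only on $(p,m,L,\alpha,\sigma,B)$ and on $b$ or $\gamma$. All statements hold for $n$ above a threshold depending on the same quantities.

### 2.2 Estimation of linear functionals

Split $\mathbb D$ into $N=\lceil n^{1/\min(2m,2)}\rceil$ equal bins. Let $\mathcal E$ be the event that every bin contains at most $2Bn/N$ of the $V_i$ and has a Gram matrix $\sum\mathbf X_i\mathbf X_i^\top$ with eigenvalues at least $n/(2B^2N)$. On $\mathcal E$, regress $Y$ on $\mathbf X$ by least squares within each bin, and let $\hat\mu$ be the step function formed by the $j$th coefficients. Off $\mathcal E$, put $\hat\mu=0$.

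For a real function $\phi$ with Fourier coefficients $\phi_k$, let $\|\phi\|_*^2=\sum_k|\phi_k/g_k|^2$. If this is finite, then $\phi=K^*\psi$ for a unique $\psi$, where $K^*$ is the adjoint of $K$, and $\|\psi\|=\|\phi\|_*$. We estimate $\langle\beta,\phi\rangle=\langle K\beta,\psi\rangle$ by
$$T(\phi)=\langle\hat\mu,\psi\rangle .$$

### 2.3 Local estimation

Assume (C2), and put $\nu(t)=n^{-1/2}t^{1/2-b}$. This decreasing function is the noise level of $T$ for a test function of unit height and width $t$. Divide $\mathbb D$ into dyadic cells of the length $h$ specified in Section 2.5.

For an interval $J=[x_J,x_J+|J|]$, let $kJ$ be the concentric interval that is $k$ times as long, and let $\phi_J(x)=\phi\{(x-x_J)/|J|\}$. Fix a finite set $\Phi$ of infinitely differentiable functions consisting of:

- one function $\chi$ with $1_{[0,1]}\le\chi\le1_{[-1,2]}$;
- one probability density supported in each piece of the partition of $[-2,3]$ into intervals of length $1/(12d+6)$.

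For a cell $I$, a *candidate* is a function $f=P_+$ or $f=-P_+$ on $7I$, where $P$ is a polynomial of degree at most $d$. We take the coefficients of $P$ rational, so that the candidates can be enumerated.

**DEFINITION 3:** A dyadic interval $J\subseteq3I$ of length $t\le h$ is *resolved* for $f$ if every $x\in3J$ has one of the following properties:

i) $|f(x)|\le\nu(t)/t$;

ii) $f$ has no zero in $[x-t,x]$, or has no zero in $[x,x+t]$.

The *tree* $\mathcal T(f)$ consists of the three cells of $3I$ and both halves of every unresolved interval.

The tree is finite, since $\nu(t)/t\to\infty$ as $t\to0$. It is refined only near short, tall islands of $f$. Define
$$Q(f)=\sum_{J\in\mathcal T(f)}\Big\{\nu(|J|)+\max_{\phi\in\Phi}\big|T(\phi_J)-\langle f,\phi_J\rangle\big|\Big\}.\tag{2}$$
Let $\hat f_I$ be the first candidate with $Q(\hat f_I)\le2\inf_fQ(f)$. The *local estimator* $\hat\beta$ equals $\hat f_I$ on each cell $I$.

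Multiscale residual criteria and penalized dyadic partitions are established tools (Nemirovski, 2000; Donoho, 1997). In (2), each candidate determines the intervals on which it is tested. As a result, the analysis needs no union bound over locations and loses no logarithm.

### 2.4 Convex estimation

Let $\Pi_0$ project onto the constants and, for $l\ge1$, let $\Pi_l$ project onto the frequencies $2^{l-1}\le|k|<2^l$. Let $\mathcal C$ be the set of real trigonometric polynomials $\vartheta$ of degree less than $2^{l_n}$ with $\|\Pi_l\vartheta\|\le L2^{-lm}$ for all $l$. The *convex estimator* is $\tilde\beta=\zeta(\tilde\vartheta)$, where
$$\tilde\vartheta\in\arg\min_{\vartheta\in\mathcal C}\big\{\tfrac12\|\zeta(\vartheta)\|^2-T(\vartheta)\big\}.\tag{3}$$
The criterion is convex because $\zeta^2/2$ has derivative $\zeta$. It is the matching loss of Auer et al. (1996) for this link.

### 2.5 Hyperparameter specifications

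Under (C2), let $h=2^{-l_n}$ be the largest power of two with
$$4L(4h)^m\le\nu(h)/h.\tag{4}$$
Then $h\asymp n^{-1/(2m+2b+1)}$ and $h^{2m}\asymp n^{-1}h^{-2b-1}\asymp\Delta_n$. Under (C3), let $l_n$ be the largest integer with $B2^{\gamma l_n}\le(\log n)/4$. The local estimator does not use the value of $\alpha$.

## 3 Asymptotic Properties

All proofs are in the Appendix.

### 3.1 Convergence rates

**THEOREM 1 (Local Estimator):** *Under (C1) and (C2), for every $\boldsymbol\beta\in\mathbb S^p$,*
$$\mathrm E\|\hat\beta-\beta\|^2\le C\Delta_n+\frac Cn\sum_{A:\,\lambda_A\le2h}\lambda_A^{-2b},\tag{5}$$
*where the sum runs over islands of $\beta$. The right side is at most $C\{\Delta_n+n^{-5/(2b+5)}\}$.*

The sum is empty if every island is longer than $2h$. The smooth rate therefore holds uniformly over such coefficients, even though the number of turning points may grow with $n$ and the zero regions may be arbitrarily short. In particular, it holds for every fixed $\beta\in\mathbb S$ with finitely many islands.

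**THEOREM 2 (Convex Estimator):** *Under (C1) and (C2), for every $\boldsymbol\beta\in\mathbb S^p$,*
$$\mathrm E\|\tilde\beta-\beta\|^2\le C\times\begin{cases}n^{-1/2},&b<m-1/2,\\ n^{-1/2}\log n,&b=m-1/2,\\ \Delta_n,&b>m-1/2.\end{cases}$$
*Under (C1) and (C3), the bound is $C(\log n)^{-2m/\gamma}$.*

### 3.2 Minimax rates

Fix any design satisfying (C1). For a class $\mathbb G$, let
$$\mathcal R_n(\mathbb G)=\inf_{\check{\boldsymbol\beta}}\ \sup_{\boldsymbol\beta\in\mathbb G^p}\ \sum_{j=1}^p\mathrm E\|\check\beta_j-\beta_j\|^2,$$
where the infimum is over all estimators.

**THEOREM 3 (Minimax Rate):** *Under (C1) and (C2),*
$$\mathcal R_n(\mathbb S)\asymp n^{-2m/(2m+2b+1)}+n^{-5/\{5+2\min(b,5/2)\}},\tag{6}$$
*except possibly in the following two cases.*

i) *If $m>3$ and $b=5/2$, then $c(n\log n)^{-1/2}\le\mathcal R_n(\mathbb S)\le Cn^{-1/2}$.*

ii) *If $m>3$ and $b=m-1/2$, then $cn^{-1/2}\le\mathcal R_n(\mathbb S)\le Cn^{-1/2}\log n$.*

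*The upper bounds are attained by $\hat\beta$ when $b\le5/2$ and by $\tilde\beta$ when $b>5/2$. Under (C1) and (C3), $\mathcal R_n(\mathbb S)\asymp(\log n)^{-2m/\gamma}$.*

Under (C2), the minimax rate is thus polynomially slower than the smooth rate exactly when
$$m>3\qquad\text{and}\qquad\frac5{4m-10}<b<m-\frac12 .$$
The cost of zero regions disappears once the error density is smooth enough. On the plateau $5/2<b<m-1/2$, the rate is $n^{-1/2}$, and its exponent depends on neither $m$ nor $b$.

The exponents come from two parabolic islands with widths of order $t$ and heights of order $t^2$. Such islands arise whenever a latent function barely exceeds the threshold, however smooth it is. Their squared distance has order $t^5$. If they have the same area and center, their distance after blurring has order $t^{b+5/2}$ when $b<5/2$. When $b>5/2$, the blurred distance is governed by the difference of their second moments, which also has order $t^5$.

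## 4 Comparison With Existing Methods

Call an estimator *linear* if it is linear in $Y_1,\dots,Y_n$ given the $(\mathbf X_i,V_i)$. Examples are kernel, series and spline deconvolution estimators whose tuning does not use the responses.

**THEOREM 4:** *Under (C1) and (C2), every convex class $\mathbb G\supseteq\mathbb S$ has $\mathcal R_n(\mathbb G)\ge cn^{-3/(2b+3)}$. The same lower bound holds for the maximum risk over $\mathbb S^p$ of every linear estimator.*

This is polynomially slower than (6) whenever $m>3/2+3/(4b)$. In that range, Theorem 3 cannot be recovered by embedding $\mathbb S$ in a convex Sobolev, Besov or bounded variation ball. Table 1 gives the exponents for $m=4$, the smoothness associated with cubic splines.

**Table 1:** Exponent $x$ in the rate $n^{-x}$ when $m=4$.

| Wrapped error law | Smooth rate | Minimax over $\mathbb S$ | Linear or convex class, at most |
|---|---|---|---|
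| Exponential ($b=1$) | 8/11 | 5/7 | 3/5 |
| Laplace ($b=2$) | 8/13 | 5/9 | 3/7 |
| Gamma, shape 3 ($b=3$) | 8/15 | 1/2 | 1/3 |
| Gamma, shape 4 ($b=4$) | 8/17 | 8/17 | 3/11 |

## 5 Discussion

In model (1), turning points alone do not slow the estimation of a soft-thresholded coefficient. The extra cost comes from short islands of nonzero effect.

Several questions remain. We have not closed the two logarithmic gaps in Theorem 3, treated $b\le1/2$, or adapted to unknown $m$. Periodicity is a real restriction: on an interval, an island at the boundary can be a wedge rather than a parabola, so (6) should not be assumed to hold there. Finally, the results concern rates, and we have not studied the estimators numerically.

## APPENDIX

Throughout, $\delta=n^{-1/2}$ and $\xi(\phi)=T(\phi)-\langle\beta,\phi\rangle$. The map $\xi$ is linear.

### A1 Linear functionals

**LEMMA 1:** *Under (C1), for every $q\ge2$, $(\mathrm E|\xi(\phi)|^q)^{1/q}\le C_q\delta\|\phi\|_*$. If (C2) also holds, then $(\mathrm E|\xi(\phi_J)|^q)^{1/q}\le C_q\nu(|J|)$ for $\phi\in\Phi$ and $|J|\le h$.*

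*Proof.* Each bin has expected count at most $Bn/N$, and its expected Gram matrix has eigenvalues at least $n/(B^2N)$. Bernstein's inequality, applied to the counts and the matrix entries, gives $\Pr(\mathcal E^c)\le CN\exp(-cn/N)$. Since $m>1/2$, this decays faster than any power of $n$. On $\mathcal E^c$ we have $|\xi(\phi)|=|\langle K\beta,\psi\rangle|\le L\|\psi\|$, so this event contributes negligibly.

Now condition on a design in $\mathcal E$. Write $Y_i=\mathbf X_i^\top K\boldsymbol\beta(V_i)+e_i$, where the $e_i$ are independent, centered and uniformly sub-Gaussian. Each component of $K\boldsymbol\beta$ is Hölder of order $\min(m,1)$ with constant $L$, so it varies by at most $L\delta$ on a bin. The bounds defining $\mathcal E$ then show that the conditional bias of $\hat\mu$ for $K\beta$ is uniformly at most $C\delta$. This contributes at most $C\delta\|\psi\|$.

The rest of $\xi(\phi)$ is $\sum_iw_ie_i$, where $|w_i|\le C(N/n)|\int_H\psi|$ if $V_i$ lies in the bin $H$. Hence
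$$\sum_iw_i^2\le\frac{CN}n\sum_H\Big(\int_H\psi\Big)^2\le C\delta^2\|\psi\|^2,$$
and the sub-Gaussian moment bound proves the first claim.

For $|J|=t$ and every $r$, the $k$th Fourier coefficient of $\phi_J$ is at most $C_rt(1+|k|t)^{-r}$ in modulus. Under (C2), this gives $\|\phi_J\|_*\le Ct^{1/2-b}$. ∎

### A2 Stability of the local criterion

Let $f_1$ and $f_2$ be candidates for a cell $I$. Put $D=f_1-f_2$ and $D_i=\min(|D|,|f_i|)$. Then $|D|\le D_1+D_2$.

**LEMMA 2:** *Suppose that $f_i$ has no zero on an interval $H\subseteq7I$ of length $t$, and let $x\in H$. Then $|D|\ge(6d+4)^{-d}D_i(x)$ on some subinterval of $H$ of length $t/(6d+3)$.*

*Proof.* By symmetry, take $i=1$ and $f_1=P_1>0$ on $H$. If $f_2=-P_+$, then $|D|\ge P_1$ on $H$, and we put $P_2=P_1$. If $f_2=P_+$, we put $P_2=P_1-P$. At each point of $H$, $D$ then equals $P_1$ or $P_2$. Also $|P_2(x)|\ge|D(x)|$, because taking positive parts is 1-Lipschitz. In both cases,
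$$|D|\ge\min(|P_1|,|P_2|)\ \text{ on }H,\qquad\min\{|P_1(x)|,|P_2(x)|\}\ge D_1(x).$$

We may assume $D_1(x)>0$. The two polynomials then have at most $2d$ complex roots in total, whose real parts cut $H$ into at most $2d+1$ intervals. Let $y$ lie in the middle third of the longest one. Every root $z$ satisfies $|y-z|\ge t/(6d+3)$, so $|x-z|\le(6d+4)|y-z|$. Multiplying over the roots gives $|P_k(x)|\le(6d+4)^d|P_k(y)|$ for $k=1,2$. ∎

**LEMMA 3:** *Let $Z=Q(f_1)+Q(f_2)$ and $q=4b/(2b-1)$. Then $\int_ID^2\le C\delta^2(Z/\delta)^q$.*

*Proof.* We bound $D$ first in $L_1$ and then uniformly. Put $M_J=\max_{\phi\in\Phi}|\langle D,\phi_J\rangle|$.

Suppose that $J$ has length $t$ and is resolved for $f_1$. Let $x\in3J$ with $D_1(x)>0$. Either $D_1(x)\le\nu(t)/t$, or Lemma 2 applies with $H\subseteq5J$. In the second case, $D$ has constant sign on the resulting subinterval, by continuity. That subinterval contains the support of some $\phi_J\ge0$ with integral $t$, so $M_J\ge ctD_1(x)$. Thus
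$$D_1\le C\{M_J+\nu(t)\}/t\quad\text{on }3J.$$

Choose $s\in\{-1,1\}$ with $sf_2\ge0$. Then $(sD)_+=(sf_1-|f_2|)_+\le D_1$. Integrating the identity $|D|=2(sD)_+-sD$ against $\chi_J$ gives
$$\int_J|D|\le2\int_{3J}D_1+M_J\le C\{M_J+\nu(t)\}.\tag{A.1}$$
By symmetry, (A.1) also holds if $J$ is resolved for $f_2$.

Starting from the three cells of $3I$, repeatedly halve every interval that is unresolved for both candidates. This ends in a finite partition of $3I$ into members of $\mathcal T(f_1)\cap\mathcal T(f_2)$, each resolved for at least one candidate. For each member $J$, the triangle inequality bounds $M_J$ by the sum of the two residual terms for $J$ in $Q(f_1)$ and $Q(f_2)$. Summing (A.1) yields
$$\int_{3I}|D|\le CZ.\tag{A.2}$$

Let $\ell$ be the smallest length in $\mathcal T(f_1)\cup\mathcal T(f_2)$. Then $\nu(\ell)\le Z$, that is, $1/\ell\le(Z/\delta)^{2/(2b-1)}$. Every dyadic subinterval of $I$ of length $\ell$ is resolved for both candidates, since otherwise its halves would belong to a tree.

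So for $x\in I$ and $i=1,2$, either $D_i(x)\le\nu(\ell)/\ell$, or Lemma 2 applies with $t=\ell$ and $H\subseteq3I$. In the second case, $c\ell D_i(x)\le\int_{3I}|D|$. Therefore $|D|\le D_1+D_2\le CZ/\ell$ on $I$. Combining this with (A.2) gives $\int_ID^2\le CZ^2(Z/\delta)^{2/(2b-1)}$, which is the claim. ∎

### A3 Proof of Theorem 1

*Step 1: a deterministic candidate.* Fix a cell $I$. For large $n$, the oscillation of $\theta$ on $7I$ is less than $2\alpha$. Hence $\beta=s(s\theta-\alpha)_+$ on $7I$ for some sign $s$.

The Taylor polynomial of $s\theta-\alpha$ at the center of $I$ has error at most $L(3.5h)^m$ on $7I$. Add $L(4h)^m$ to it and perturb the coefficients slightly to make them rational. By (4), the resulting polynomial $P$ satisfies
$$0\le P-(s\theta-\alpha)\le2L(4h)^m\le\nu(h)/(2h)\quad\text{on }7I.$$
The candidate $f^*=sP_+$ therefore has $|\beta|\le|f^*|$ and $|f^*-\beta|\le\nu(h)/(2h)\le Ch^m$.

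*Step 2: its tree.* Suppose that $J$ has length $t$ and is unresolved for $f^*$. Some $x\in3J$ has $|f^*(x)|>\nu(t)/t$, and $f^*$ has a zero within distance $t$ on each side of $x$. Then $\beta$ vanishes at both zeros, and $|\beta(x)|>\nu(t)/(2t)$. The island $A$ containing $x$ thus satisfies
$$A\subseteq7I,\qquad|A|\le2t,\qquad(na_A^2)^{-1/(2b+1)}\le4^{1/(2b+1)}t\le2t.$$
Hence $\lambda_A\le2t$.

Let $\ell_I$ be the smallest length in $\mathcal T(f^*)$. It follows that either $\ell_I=h$, or $\ell_I\ge\lambda_A/4$ for some island $A\subseteq7I$ with $\lambda_A\le2h$.

If $J$ is unresolved, then $P$ is not identically zero and has a root in $5J$. So there are at most $6d$ unresolved intervals of each length. Since $b>1/2$, summing a geometric series gives $\sum_{J\in\mathcal T(f^*)}\nu(|J|)\le C\nu(\ell_I)$.

*Step 3: the risk.* The tree of $f^*$ is not random. For each of its intervals,
$$|T(\phi_J)-\langle f^*,\phi_J\rangle|\le|\xi(\phi_J)|+C|J|\nu(h)/h\le|\xi(\phi_J)|+C\nu(|J|).$$
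Lemma 1 and Minkowski's inequality give $\mathrm EQ(f^*)^q\le C\nu(\ell_I)^q$ for $q=4b/(2b-1)$. Apply Lemma 3 to $\hat f_I$ and $f^*$, for which $Z\le3Q(f^*)$. Since $q(b-1/2)=2b$, we obtain
$$\mathrm E\int_I(\hat\beta-\beta)^2\le C\delta^2\ell_I^{-2b}+Ch^{2m+1}.$$
There are $1/h$ cells, and each island lies in at most seven of the windows $7I$. Summing over the cells proves (5).

*Step 4: the sum over islands.* Consider only islands with $\lambda_A\le2h$. By Definition 2 and (4), they satisfy
$$a_A\ge\delta\lambda_A^{-b-1/2}\ge ch^m.\tag{A.3}$$
By uniform continuity there are finitely many of them, and we may assume there is at least one. When $m>1$, $\theta'$ vanishes at the peak of each.

If $m\le2$, then $a_A\le L|A|^m$, so $|A|\ge ch$. There are then at most $C/h$ such islands, and $\delta^2\sum\lambda_A^{-2b}\le C\delta^2h^{-2b-1}\le C\Delta_n$.

If $m>2$, we use a counting argument of the kind found in quantitative versions of Sard's theorem (Yomdin, 1983). Lift the islands to $\mathbb R$ and list them in increasing order as $A_i$, $i\in\mathbb Z$. Write $u_i$, $a_i$ and $\lambda_i$ for their left endpoints, heights and effective lengths. Put $\Lambda_i=u_{i+d}-u_i$. The sums below run over one period, so $\sum\Lambda_i=d$.

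The interval $[u_i,u_{i+d}]$ contains $d$ distinct zeros of $\theta'$. By Rolle's theorem, each of $\theta',\dots,\theta^{(d)}$ vanishes somewhere in it. Starting from the Hölder condition and integrating repeatedly, we get $|\theta''|\le L\Lambda_i^{m-2}$ there. Expanding $\theta$ at the peak of $A_i$ gives
$$a_i\le L\Lambda_i^{m-2}|A_i|^2.$$

Combine this with (A.3). The inequality $|A_i|\le\Lambda_i$ gives $\Lambda_i\ge ch$. The inequality $|A_i|\le\lambda_i$ gives $\lambda_i^{-b-5/2}\le L\Lambda_i^{m-2}/\delta$. Therefore
$$\delta^2\sum\lambda_i^{-2b}\le C\delta^{10/(2b+5)}\sum\Lambda_i^\eta,\qquad\eta=\frac{4b(m-2)}{2b+5}.$$
If $\eta\ge1$, then $\sum\Lambda_i^\eta\le d^\eta$, and the bound is $Cn^{-5/(2b+5)}$. If $\eta<1$, then $\sum\Lambda_i^\eta\le d(ch)^{\eta-1}$. Since $\delta\asymp h^{m+b+1/2}$, the bound is then $C\delta^{10/(2b+5)}h^{\eta-1}\asymp h^{2m}\asymp\Delta_n$. ∎

### A4 Proof of Theorem 2

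Let $l\ge1$ and $t=2^{-l-1}$. At the frequencies kept by $\Pi_l$, we have $|2\pi k|\ge2^l$ and $|\exp(2\pi\mathrm ikt)-1|\ge1$. Parseval's identity, applied to $\theta^{(d)}(\cdot+t)-\theta^{(d)}$, gives $\|\Pi_l\theta\|\le L2^{-lm}$. This also holds for $l=0$. Hence $\theta_n=\sum_{l\le l_n}\Pi_l\theta$ lies in $\mathcal C$, and $\|\theta-\theta_n\|\le C2^{-ml_n}$.

The first-order condition for (3) gives $\langle\tilde\beta,\tilde\vartheta-\theta_n\rangle\le T(\tilde\vartheta-\theta_n)$. Since $\zeta$ is nondecreasing and 1-Lipschitz,
$$\{\zeta(x)-\zeta(y)\}^2\le\{\zeta(x)-\zeta(y)\}(x-y).$$
With $D=\tilde\beta-\beta$, it follows that
$$\|D\|^2\le\langle D,\tilde\vartheta-\theta\rangle\le\xi(\tilde\vartheta-\theta_n)+\|D\|\,\|\theta_n-\theta\|.$$
Consequently $\|D\|^2\le\|\theta_n-\theta\|^2+2\xi(\tilde\vartheta-\theta_n)$.

Let $\xi_l$ be the norm of $\xi$ on the range of $\Pi_l$. Then $\xi(\tilde\vartheta-\theta_n)\le2L\sum_{l\le l_n}2^{-lm}\xi_l$. Lemma 1, applied to the real trigonometric basis, gives $\mathrm E\xi_l^2\le C\delta^2\sum_{|k|<2^l}|g_k|^{-2}$. Under (C2), therefore,
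$$\mathrm E\|D\|^2\le Ch^{2m}+C\delta\sum_{l\le l_n}2^{l(b+1/2-m)}.$$
The three cases follow, because $\delta h^{m-b-1/2}\asymp h^{2m}$, and $h^{2m}\le C\delta$ when $b\le m-1/2$.

Under (C3), the choice of $l_n$ gives $\mathrm E\xi_l\le Cn^{-1/4}2^{l/2}$ for $l\le l_n$. Since $m>1/2$, the risk is at most $C2^{-2ml_n}+Cn^{-1/4}\le C(\log n)^{-2m/\gamma}$. ∎

### A5 Tools for the lower bounds

We vary one coefficient and set the others to zero. Write $\chi^2$ for the chi-squared divergence between two laws of a single observation. If $n\chi^2\le C$, the two error probabilities of any test based on the sample sum to at least $\exp(-C)/2$. We use two standard consequences (Tsybakov, 2009, Chapter 2).

- *Le Cam's bound.* If two coefficients in the class satisfy $n\chi^2\le C$, the minimax risk is at least $c$ times their squared distance.
- *Assouad's bound.* Suppose that the class contains $c_0+\sum_k\omega_kF_k$ for all signs $\omega_k$, where the $F_k$ have disjoint supports. If $n\chi^2\le C$ whenever one sign is changed, the minimax risk is at least $c\sum_k\|F_k\|^2$.

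The law of $Y$ depends on more than $K\beta$, so we must control all powers of the perturbations.

**LEMMA 4:** *Under (C1), suppose that $|c_0|\le L$ and $|f_1|,|f_2|\le1$. The coefficients $c_0+f_1$ and $c_0+f_2$ satisfy $\chi^2\le C\sup_{r\ge1}\|K(f_1^r-f_2^r)\|^2$, where $r$ runs over the integers.*

*Proof.* Let $\varphi$ be the density of $\epsilon$, and expand $\varphi\{y-x(c_0+z)\}=\sum_{r\ge0}v_r(x,y)z^r$. For $|x|\le B$, Cauchy's estimate on the circle $|z|=2$ gives
$$|v_r(x,y)|\le C2^{-r}\exp\{-y^2/(2\sigma^2)+C|y|\}.$$
Given $(\mathbf X,V)$, the two conditional densities of $Y$ differ by $\sum_{r\ge1}v_r(X_j,y)K(f_1^r-f_2^r)(V)$. Each is at least $c\exp\{-y^2/(2\sigma^2)-C|y|\}$. Integrating over $y$ gives
$$\chi^2\le C\,\mathrm E\Big\{\sum_{r\ge1}2^{-r}|K(f_1^r-f_2^r)(V)|\Big\}^2.$$
Minkowski's inequality and the bound on the density of $V$ finish the proof. ∎

**LEMMA 5:** *Assume (C2), and fix an integer $R\ge0$. For small $t$, let $F$ be supported in an interval of length at most $Ct$, with $|F|\le a$. Suppose that $F$ is orthogonal on that interval to the polynomials of degree less than $R$. Then*
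$$\|KF\|^2\le Ca^2t^{2R+2}\sum_{1\le k\le1/t}k^{2R-2b}.$$
*If $R>b$, this is at most $Ca^2t^{2b+1}$.*

*Proof.* Taylor expansion of the exponential bounds the $k$th Fourier coefficient of $F$ by $Cat\{(1+|k|)t\}^R$. This handles the frequencies $|k|\le1/t$. The others contribute at most $Ct^{2b}\|F\|^2\le Ca^2t^{2b+1}$. That is absorbed, since the displayed sum is at least $ct^{2b-2R-1}$. When $R>b$, the sum is also at most $Ct^{2b-2R-1}$. ∎

Under (C2), put $R_0=\lfloor b\rfloor+1$. Define the Prouhet–Thue–Morse signs $\tau_i=\pm1$ by
$$\sum_{0\le i<2^{R_0}}\tau_iz^i=\prod_{0\le l<R_0}(1-z^{2^l}).$$
The product has a zero of order $R_0$ at $z=1$. Hence $\sum_i\tau_iP(i)=0$ for every polynomial $P$ of degree less than $R_0$.

Suppose that $F=\sum_i\tau_iF_0(\cdot-it)$ is a sum of translates with disjoint supports. For odd $r$, we have $F^r=\sum_i\tau_iF_0^r(\cdot-it)$. Thus *every odd power of $F$ is orthogonal to the polynomials of degree less than $R_0$*.

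### A6 Proof of Theorem 3

The upper bounds follow from Theorems 1 and 2. For the lower bounds, let $c_0=(L-\alpha)/2$, and let $\kappa>0$ be a sufficiently small constant.

*The smooth rate.* Take a nonzero infinitely differentiable $F_0$ supported in $(0,1)$ with $|F_0|\le1$, and let $F=\sum_i\tau_iF_0(\cdot-i)$. For signs $\omega_k$, put
$$f_\omega(w)=\kappa h^m\sum_{0\le k<2^{-R_0}/h}\omega_kF(w/h-2^{R_0}k),\qquad0\le w<1.$$
The function $\alpha+c_0+f_\omega$ lies in $\mathbb F$ and exceeds $\alpha$, so $c_0+f_\omega\in\mathbb S$.

Changing one sign leaves all even powers of $f_\omega$ unchanged. For odd powers, Lemma 5 applies to the difference, with $R=R_0$, $t=h$ and $a=2h^m$. Lemma 4 then gives $\chi^2\le Ch^{2m+2b+1}\le C/n$. Assouad's bound yields $\mathcal R_n(\mathbb S)\ge ch^{2m}\ge c\Delta_n$.

*The island rate.* Let $u$ be an infinitely differentiable periodic function that equals $w^2$ on $[-1/4,1/4]$ and is at least $1/16$ on the rest of the period. For $t\le1/8$, the functions $\alpha+\kappa(t^2-u)$ and $\alpha+\kappa(4t^2-u)/8$ lie in $\mathbb F$ and are at least $-\alpha$. On $[-1/2,1/2]$, their thresholded versions are
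$$f_1(w)=\kappa(t^2-w^2)_+,\qquad f_2(w)=\frac\kappa8(4t^2-w^2)_+ .$$
By scaling, $\|f_1-f_2\|^2=ct^5$.

Both functions are even and have integral $4\kappa t^3/3$. So Lemma 5 applies to $f_1-f_2$ with $R=2$ and $a=t^2$. For $r\ge2$, it applies to $f_1^r-f_2^r$ with $R=0$ and $a=t^4$, and gives the bound $Ct^{10}$ because $b>1/2$. By Lemma 4,
$$\chi^2\le Ct^{10}\sum_{1\le k\le1/t}k^{4-2b}\le C\times\begin{cases}t^{2b+5},&b<5/2,\\t^{10}\log(1/t),&b=5/2,\\t^{10},&b>5/2.\end{cases}$$
In these three cases, take $t^5$ equal to $n^{-5/(2b+5)}$, $(n\log n)^{-1/2}$ and $n^{-1/2}$, respectively. Then $n\chi^2\le C$, and Le Cam's bound gives $\mathcal R_n(\mathbb S)\ge ct^5$.

When $b=5/2$ and $m\le3$, we have $\Delta_n\ge n^{-1/2}$, so the smooth rate already matches the upper bound. This proves all the claims under (C2).

*Supersmooth error.* Let $k=\lceil(B\log n)^{1/\gamma}\rceil$ and $f(w)=\kappa k^{-m}\cos(2\pi kw)$. Then $c_0\pm f\in\mathbb S$. Each function $f^r-(-f)^r$ is bounded by 2 and contains only frequencies that are nonzero multiples of $k$. By (C3) and Lemma 4, $\chi^2\le C\exp(-2k^\gamma/B)\le Cn^{-2}$. Le Cam's bound gives $\mathcal R_n(\mathbb S)\ge ck^{-2m}\asymp(\log n)^{-2m/\gamma}$. ∎

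### A7 Proof of Theorem 4

The class $\mathbb S$ contains zero and is invariant under translations and sign changes. It also contains $\beta_0(w)=\kappa(\sin2\pi w)_+$, whose latent function is $\alpha+\kappa\sin2\pi w$. With $t=n^{-1/(2b+3)}$, its convex hull therefore contains
$$F_0=\tfrac14\{\beta_0(\cdot+t)-2\cos(2\pi t)\beta_0+\beta_0(\cdot-t)\}.$$
Direct calculation shows that $F_0(w)=(\kappa/4)\sin\{2\pi(t-|w-w_0|)\}$ within distance $t$ of $w_0\in\{0,1/2\}$, and that $F_0$ vanishes elsewhere.

The convex hull also contains $\pm f$, where $f=2^{-R_0}\sum_i\tau_iF_0(\cdot-2it)$. The translates have disjoint supports, so $\|f\|^2\asymp t^3$. The even powers of $f$ and $-f$ agree. Each odd power of $f$ is a sum of two pieces, one near $0$ and one near $1/2$, and Lemma 5 applies to each with $R=R_0$ and $a=Ct$. Lemma 4 gives $\chi^2\le Ct^{2b+3}=C/n$. Le Cam's bound then gives the lower bound $ct^3=cn^{-3/(2b+3)}$.

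For a linear estimator, the estimation error is affine in $\boldsymbol\beta$ for each realization of the $(\mathbf X_i,V_i,U_i,\epsilon_i)$. Its risk is therefore convex in $\boldsymbol\beta$. Hence its maximum risk over $\mathbb S^p$ equals its maximum risk over $(\operatorname{conv}\mathbb S)^p$, and the first claim applies. ∎
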